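\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\nbi}{[\,b\,]}
\newcommand{\bi}{\langle\,b\,\rangle}
\newcommand{\atm}{\mathsf{At}}
\newcommand{\depth}{\mathsf{depth}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\lb}{\mathcal{L}_{\square[b]}}
\newcommand{\basiclan}{\mathcal{L}_{\square}}
\newcommand{\LB}{\mathsf{L}_B}
\newcommand{\fmod}{\mathfrak{M}}
\newcommand{\diag}{\mathfrak{D}}
\newcommand{\cmod}{\mathcal{M}}
\newcommand{\nmod}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short completeness proof for the\\ meta-modal logic of bisimulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
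Burrieza, Soler-Toscano and Yuste-Ginel added to the basic modal language a modality $\nbi$ that moves along a given bisimulation. They proved that their calculus $\LB$ is strongly complete for pairs of Kripke models linked by a bisimulation. We give a simpler proof of this theorem, for the same calculus and semantics. We take the ordinary canonical model for $\square$ twice and link the two copies by a partial identity. No canonical relation or existence lemma for $\nbi$ is needed, and the forth and back conditions reduce to one closure property. The same model gives a short proof of their result that satisfiability is PSPACE-complete, through a quadratic reduction to the basic modal logic $K$.
\end{abstract}

\section{Introduction}

Bisimulations usually belong to the meta-theory of modal logic: they are what we use to show that two states cannot be told apart by a formula \cite[Chapter 2]{BRV}. Burrieza, Soler-Toscano and Yuste-Ginel \cite{BSY} brought them into the object language. Their \emph{bi-models} consist of a left Kripke model, a right Kripke model and a bisimulation $Z$ between them, and their formula $\nbi A$ says that $A$ holds at all $Z$-successors of the current state. Their central theorem \cite[Theorem 2]{BSY} states that a calculus $\LB$ is strongly complete for bi-models.

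The only earlier proof known to us is theirs, whose details are in an Isabelle/HOL development \cite{AFP}. It builds a canonical relation for each of the two modalities. The right model gets its own domain, made of the maximal consistent sets that contain $\square^n\nbi\bot$ for all $n$. Three existence statements are then required, together with facts that place their witnesses in the correct domain. One must also verify forth and back for the canonical relations. Each of these asks for a maximal consistent set that stands in two prescribed relations at once.

We show that this apparatus can be dropped. The semantics already makes every formula $\nbi A$ true on the right, whichever Kripke model is put there. So we put the \emph{same} model on both sides, namely the usual canonical model for $\square$, and link a state to its own copy unless it contains $\nbi\bot$. This relation is a bisimulation as soon as its domain is non-empty and closed under successors. One short induction then shows that a formula $A$ is true at the right copy of a linked state exactly when $\nbi A$ belongs to that state, and the truth lemma follows. The completeness proof uses no result of \cite{BSY,AFP} and no general canonicity theorem. It does adapt two ideas that appear in \cite{BSY} for other purposes: partial identities as bisimulations, and an induction on a formula and its negation together.

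Section \ref{sec:background} fixes notation and Section \ref{sec:logic} recalls the logic. Section \ref{sec:completeness} contains the new proof. Section \ref{sec:complexity} derives the complexity bound from it. Section \ref{sec:related} compares the argument with earlier work, and Section \ref{sec:conclusion} notes its limits.

\section{Background}\label{sec:background}

Fix a denumerable set $\atm$ of atoms. The basic modal language $\basiclan$ is built from atoms and $\bot$ by $\to$ and $\square$. We put $\neg A:=A\to\bot$ and $\lozenge A:=\neg\square\neg A$, and define the other connectives in the customary way. A \emph{literal} is a formula $p$ or $\neg p$ with $p\in\atm$. We write $\depth(A)$ for the maximal nesting of $\square$ in $A$.

A \emph{Kripke model} is a triple $\cmod=(W,R,V)$ with $W\neq\varnothing$, $R\subseteq W\times W$ and $V\colon\atm\to 2^W$. Truth of $\basiclan$-formulas, written $\cmod,w\models A$, is the usual notion. A set $E\subseteq W$ is \emph{closed} if $w\in E$ and $wRv$ imply $v\in E$.

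\begin{definition}[Bisimulation]
Let $\cmod_i=(W_i,R_i,V_i)$, for $i=1,2$, be Kripke models. A \emph{bisimulation} between them is a non-empty $Z\subseteq W_1\times W_2$ such that, whenever $wZw'$:
\begin{itemize}
\item $w\in V_1(p)$ iff $w'\in V_2(p)$, for all $p\in\atm$ (\textsf{atomic harmony});
\item if $wR_1v$, there is $v'$ with $w'R_2v'$ and $vZv'$ (\textsf{forth});
\item if $w'R_2v'$, there is $v$ with $wR_1v$ and $vZv'$ (\textsf{back}).
\end{itemize}
\end{definition}

\section{The logic of bi-models}\label{sec:logic}

The language, semantics and calculus are those of \cite[Section 3]{BSY}.

\subsection{Syntax and semantics}

The language $\lb$ is given by
\[
A::= p\mid\bot\mid (A\to A)\mid\square A\mid\nbi A\qquad(p\in\atm),
\]
and $\bi A$ abbreviates $\neg\nbi\neg A$.

\begin{definition}[Bi-models and truth]
A \emph{bi-model} is a triple $\fmod=(\cmod_1,\cmod_2,Z)$, where $Z$ is a bisimulation between the Kripke models $\cmod_1$ and $\cmod_2$. We define truth \emph{on the left}, $\fmod,w\models_1A$ for $w\in W_1$, and truth \emph{on the right}, $\fmod,w\models_2A$ for $w\in W_2$. On side $i$, atoms, $\bot$, $\to$ and $\square$ have their usual clauses in $\cmod_i$. The remaining clauses are:
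\begin{itemize}
\item $\fmod,w\models_1\nbi A$ iff $\fmod,w'\models_2A$ for all $w'$ with $wZw'$;
\item $\fmod,w\models_2\nbi A$ always.
\end{itemize}
We write $\Sigma\models A$ if, in every bi-model and on either side, $A$ is true at each state where all members of $\Sigma$ are true.
\end{definition}

As in \cite[Remark 1]{BSY}, the two domains may overlap, since truth is relative to a side. Readers who prefer disjoint domains can tag each state with its side. We only need bi-models of the following shape.

\begin{definition}[Diagonal bi-models]
For a Kripke model $\cmod$ and a non-empty closed set $E$ of its states, let
\[
\diag(\cmod,E)=\bigl(\cmod,\ \cmod,\ \{(w,w)\mid w\in E\}\bigr).
\]
\end{definition}

This is a bi-model. Atomic harmony is trivial. If $w\in E$ and $wRv$, then $v\in E$, so $v$ itself is the witness for both forth and back. In $\diag(\cmod,E)$, the left clause for $\nbi$ becomes
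\begin{equation}\label{eq:diag}
w\models_1\nbi A\quad\text{iff}\quad w\notin E\ \text{ or }\ w\models_2A.
\end{equation}

\subsection{Axiom system}

The calculus $\LB$ has all instances of propositional tautologies and of the following schemes as axioms:
\begin{center}
\begin{tabular}{ll}
(K$\square$) & $\square(A\to B)\to(\square A\to\square B)$\\
(K$\nbi$) & $\nbi(A\to B)\to(\nbi A\to\nbi B)$\\
(FORTH) & $(\bi A\land\lozenge\nbi B)\to\bi(A\land\lozenge B)$\\
(BACK) & $\bi\lozenge A\to\lozenge\bi A$\\
(HARM) & $l\to\nbi l$, for literals $l$\\
(NTS) & $\nbi\nbi\bot$
\end{tabular}
\end{center}
Its rules are modus ponens and necessitation for $\square$ and for $\nbi$. We write $\Sigma\vdash A$ if $\vdash(B_1\land\dots\land B_n)\to A$ for some $B_1,\dots,B_n\in\Sigma$, $n\geq0$. A set $\Sigma$ is \emph{consistent} if $\Sigma\nvdash\bot$.

By the K axioms and necessitation, both boxes are monotone and provable equivalents can be replaced in any formula. We never use uniform substitution, which is not a rule of $\LB$. The next lemma is our only use of (FORTH) and (BACK) in proving completeness.

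\begin{lemma}\label{lem:derived}
For every $A\in\lb$:
\begin{enumerate}
\item[(a)] $\vdash\square\nbi A\to\nbi\square A$;
\item[(b)] $\vdash\lozenge\nbi\neg A\to\nbi\neg\square A$;
\item[(c)] $\vdash\lozenge\nbi\bot\to\nbi\bot$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Up to double negations, (BACK) for $\neg A$ is $\neg\nbi\square A\to\neg\square\nbi A$. Contrapose.

(b) An instance of (FORTH) is
\[
(\bi\square A\land\lozenge\nbi\neg A)\to\bi(\square A\land\lozenge\neg A).
\]
Since $\vdash\neg(\square A\land\lozenge\neg A)$, necessitation for $\nbi$ refutes the consequent. Hence $\vdash\lozenge\nbi\neg A\to\neg\bi\square A$, which is (b) up to a double negation.

(c) Take $A=\top$ in (b). Both $\neg\top$ and $\neg\square\top$ are provably equivalent to $\bot$.
\end{proof}

\section{Soundness and completeness}\label{sec:completeness}

\begin{proposition}[Soundness]\label{prop:sound}
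If $\Sigma\vdash A$, then $\Sigma\models A$.
\end{proposition}

\begin{proof}
It suffices to show that theorems are true at all states, on both sides, of any bi-model. The rules preserve this property, and tautologies and the K axioms have it. On the right, all formulas $\nbi B$ are true and all formulas $\bi B$ are false, which settles the other four axioms there.

Now let $w$ be a state on the left. (HARM) holds by atomic harmony, and (NTS) holds because $\nbi\bot$ is true on the right. For (FORTH), suppose $wZw'$, $w'\models_2A$, $wR_1v$ and $v\models_1\nbi B$. Forth gives $v'$ with $w'R_2v'$ and $vZv'$, so $w'\models_2A\land\lozenge B$. For (BACK), suppose $wZw'$, $w'R_2v'$ and $v'\models_2A$. Back gives $v$ with $wR_1v$ and $vZv'$, so $w\models_1\lozenge\bi A$.
\end{proof}

Let $MC$ be the set of maximal consistent subsets of $\lb$, called \emph{mc-sets}. We use the textbook facts about them \cite[Section 4.2]{BRV}. Every consistent set extends to an mc-set (Lindenbaum's Lemma). An mc-set $\Gamma$ contains all theorems, omits $\bot$, and contains $A\to B$ iff $A\notin\Gamma$ or $B\in\Gamma$.

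\begin{definition}[Canonical model]
Let $\cmod_c=(MC,R,V)$, where
\[
\Gamma R\Delta\ \text{ iff }\ \{A\mid\square A\in\Gamma\}\subseteq\Delta,
\qquad
V(p)=\{\Gamma\mid p\in\Gamma\}.
\]
Let $E_c=\{\Gamma\in MC\mid\nbi\bot\notin\Gamma\}$ and $\fmod_c=\diag(\cmod_c,E_c)$.
\end{definition}

The relation $R$ has its familiar properties:
\begin{gather}
\square A\in\Gamma\quad\text{iff}\quad A\in\Delta\text{ for all $\Delta$ with }\Gamma R\Delta;\label{eq:box}\\
\text{if }\Gamma R\Delta\text{ and }A\in\Delta,\text{ then }\lozenge A\in\Gamma.\label{eq:dia}
\end{gather}
The forward direction of \eqref{eq:box} is the definition of $R$, and applying it to $\neg A$ gives \eqref{eq:dia}. For the other direction, let $\square A\notin\Gamma$. Then $\{B\mid\square B\in\Gamma\}\cup\{\neg A\}$ is consistent, since otherwise necessitation and (K$\square$) would put $\square A$ in $\Gamma$. Any mc-set extending it is a successor of $\Gamma$ that omits $A$.

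\begin{lemma}\label{lem:bimodel}
$E_c$ is non-empty and closed. Hence $\fmod_c$ is a bi-model.
\end{lemma}

\begin{proof}
The formula $\neg\nbi\bot$ is true on the left of a diagonal bi-model with one state. By soundness it is consistent, so it lies in some mc-set, and $E_c\neq\varnothing$. If $\Gamma R\Delta$ and $\nbi\bot\in\Delta$, then $\nbi\bot\in\Gamma$ by \eqref{eq:dia} and Lemma \ref{lem:derived}(c). So $E_c$ is closed.
\end{proof}

For the rest of this section, truth is evaluated in $\fmod_c$. For $\Gamma\in MC$, put
\[
\Gamma^b=\{A\mid\nbi A\in\Gamma\}.
\]
This set contains all theorems, by necessitation, and is closed under modus ponens, by (K$\nbi$). It is therefore \emph{deductively closed}: $\Gamma^b\vdash A$ implies $A\in\Gamma^b$. It may be inconsistent. The key step is that it contains everything that is true at the right copy of $\Gamma$.

\begin{lemma}[Right copy]\label{lem:right}
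For all $A\in\lb$ and all $\Gamma\in MC$:
\[
\text{if }\Gamma\models_2A,\text{ then }A\in\Gamma^b;
\qquad
\text{if }\Gamma\not\models_2A,\text{ then }\neg A\in\Gamma^b.
\]
\end{lemma}

\begin{proof}
By induction on $A$, for all $\Gamma$ at once.
\begin{itemize}
\item $A=p$. Whichever of $p$ and $\neg p$ is true at $\Gamma$ belongs to $\Gamma$, by the definition of $V$. By (HARM), it belongs to $\Gamma^b$.

\item $A=\bot$. This formula is false, and $\neg\bot$ is a theorem.

\item $A=B\to C$. If $A$ is true, the induction hypothesis gives $\neg B\in\Gamma^b$ or $C\in\Gamma^b$, so $A\in\Gamma^b$. If $A$ is false, it gives $B\in\Gamma^b$ and $\neg C\in\Gamma^b$, so $\neg A\in\Gamma^b$.

\item $A=\nbi B$. This formula is true on the right. By (NTS), $\nbi\bot\in\Gamma^b$. Since $\vdash\nbi\bot\to\nbi B$, we get $A\in\Gamma^b$.

\item $A=\square B$. If $A$ is true, the induction hypothesis puts $\nbi B$ in every successor of $\Gamma$. Then $\square\nbi B\in\Gamma$ by \eqref{eq:box}, and $\nbi\square B\in\Gamma$ by Lemma \ref{lem:derived}(a). If $A$ is false, the induction hypothesis puts $\nbi\neg B$ in some successor of $\Gamma$. Then $\lozenge\nbi\neg B\in\Gamma$ by \eqref{eq:dia}, and $\nbi\neg\square B\in\Gamma$ by Lemma \ref{lem:derived}(b).\qedhere
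\end{itemize}
\end{proof}

\begin{lemma}[Truth]\label{lem:truth}
For all $A\in\lb$ and all $\Gamma\in MC$: $\Gamma\models_1A$ iff $A\in\Gamma$.
\end{lemma}

\begin{proof}
By induction on $A$. The cases of atoms, $\bot$ and $\to$ are immediate, and the case of $\square$ is \eqref{eq:box}. Let $A=\nbi B$. By \eqref{eq:diag}, we must show that
\[
B\in\Gamma^b\quad\text{iff}\quad\Gamma\notin E_c\ \text{ or }\ \Gamma\models_2B.
\]
If $\Gamma\notin E_c$, then $\bot\in\Gamma^b$, so $B\in\Gamma^b$ and both sides hold. If $\Gamma\in E_c$, then $\bot\notin\Gamma^b$, so $\Gamma^b$ does not contain both $B$ and $\neg B$. Lemma \ref{lem:right} then says that $B\in\Gamma^b$ iff $\Gamma\models_2B$.
\end{proof}

\begin{theorem}[Strong completeness]\label{thm:main}
Every consistent subset of $\lb$ is true at some state on the left of $\fmod_c$. Consequently, for all $\Sigma\subseteq\lb$ and $A\in\lb$, if $\Sigma\models A$ then $\Sigma\vdash A$.
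\end{theorem}

\begin{proof}
Extend the consistent set to an mc-set and apply Lemma \ref{lem:truth}. If $\Sigma\nvdash A$, then $\Sigma\cup\{\neg A\}$ is consistent. It is therefore true at a state of $\fmod_c$, which is a bi-model by Lemma \ref{lem:bimodel}. So $\Sigma\not\models A$.
\end{proof}

\begin{remark}
The right copy of $\Gamma$ need not satisfy $\Gamma$. For example, each $\Gamma\in E_c$ contains $\neg\nbi\bot$, which is false on the right. For such $\Gamma$, the theory of the right copy is $\Gamma^b$. Giving up ``truth equals membership'' on the right is what spares us a second domain and the search for witnesses in it.
\end{remark}

\section{Decidability and complexity}\label{sec:complexity}

The model $\fmod_c$ is just one Kripke model with a distinguished closed set. This also yields the equisatisfiability and complexity results of \cite[Theorem 3 and Corollary 1]{BSY}.

We use the translations of \cite[Definition 13]{BSY}. Let $e\notin\atm$ be a new atom. The maps $\tau_1$ and $\tau_2$ send $\lb$ to the basic modal language over $\atm\cup\{e\}$. Both fix atoms and $\bot$ and commute with $\to$ and $\square$, while
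\[
\tau_2(\nbi A)=\top,\qquad\tau_1(\nbi A)=e\to\tau_2(A).
\]

\begin{lemma}\label{lem:translation}
Let $E$ be a non-empty closed set of states of $\cmod$, and let $\nmod$ extend $\cmod$ by making $e$ true exactly on $E$. Then, for $i=1,2$, all states $w$ and all $A\in\lb$,
\[
\diag(\cmod,E),w\models_iA\quad\text{iff}\quad\nmod,w\models\tau_i(A).
\]
\end{lemma}

\begin{proof}
By induction on $A$, first for $i=2$ and then for $i=1$. Only $A=\nbi B$ needs comment. For $i=2$ both sides are true. For $i=1$, use \eqref{eq:diag} and the statement for $i=2$.
\end{proof}

\begin{theorem}[Equisatisfiability]\label{thm:equisat}
Let $A\in\lb$ and $d=\depth(\tau_1(A))$. The following are equivalent:
\begin{enumerate}
\item[(1)] $A$ is true at some state, on some side, of a bi-model;
\item[(2)] $\tau_1(A)$ is satisfiable in a Kripke model where $e\to\square e$ holds everywhere;
\item[(3)] $A^*:=\tau_1(A)\land\bigwedge_{k<d}\square^k(e\to\square e)$ is satisfiable in a Kripke model.
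\end{enumerate}
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). By soundness, $\{A\}$ is consistent, so $A$ is true at a state on the left of $\diag(\cmod_c,E_c)$. Apply Lemma \ref{lem:translation}. The formula $e\to\square e$ holds everywhere because $E_c$ is closed.

(2)$\Rightarrow$(3) is immediate.

(3)$\Rightarrow$(1). Let $\nmod,w\models A^*$. Write $\dist(v)$ for the length of a shortest path from $w$ to $v$ in $\nmod$, or $\infty$ if there is none. Form $\nmod'$ by deleting all edges that leave a state $v$ with $\dist(v)\geq d$, and by adding one isolated state at which $e$ is true. Every remaining edge leaves a state at distance less than $d$, and such a state satisfies $e\to\square e$ in $\nmod$. So the set of states of $\nmod'$ that satisfy $e$ is non-empty and closed.

By induction on basic modal formulas $B$, the models $\nmod$ and $\nmod'$ agree on $B$ at $v$ whenever $\dist(v)+\depth(B)\leq d$. Indeed, if $B=\square C$, such a $v$ keeps all its successors $u$, and these satisfy $\dist(u)+\depth(C)\leq d$. Thus $\nmod',w\models\tau_1(A)$, and Lemma \ref{lem:translation} gives (1).
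\end{proof}

\begin{corollary}
Satisfiability of $\lb$-formulas in bi-models is PSPACE-complete.
\end{corollary}

\begin{proof}
Ladner \cite{Ladner} proved that satisfiability of basic modal formulas in arbitrary Kripke models is PSPACE-complete. The formula $A^*$ is computable in polynomial time and has at most quadratically many symbols, so Theorem \ref{thm:equisat} gives the upper bound. For the lower bound, the truth of an $\basiclan$-formula on side $i$ is its ordinary truth in $\cmod_i$, and every Kripke model $\cmod=(W,R,V)$ is a side of $\diag(\cmod,W)$. So an $\basiclan$-formula is satisfiable in a bi-model iff it is satisfiable in a Kripke model.
\end{proof}

\section{Related work}\label{sec:related}

The logic, its completeness and its complexity are due to Burrieza, Soler-Toscano and Yuste-Ginel \cite{BSY,AFP}, and we owe two ingredients of our proof to them. First, in proving their Theorem 3 they turn a Kripke model into a bi-model by linking it to a submodel through a partial identity. Our diagonal bi-models are a variant in which the whole model is kept on the right. Second, their Proposition 7 derives $A\to\nbi A$ for $A\in\basiclan$ by treating $A$ and $\neg A$ together. Lemma \ref{lem:right} runs an induction of that kind on truth in the right copy, for the full language. Neither ingredient enters their completeness proof. Our contribution is to combine them over the canonical model for $\square$, where they replace the canonical relation for $\nbi$, the second domain, two of the three existence statements, and the canonicity arguments for forth and back \cite[Definitions 10--12, Lemmas 2 and 3]{BSY}. In Section \ref{sec:complexity}, the translations and the equivalence of (1) and (2) are theirs. Item (3) uses the standard device of cutting a model at the modal depth \cite[Section 2.3]{BRV}, and it takes the place of their tableau argument.

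Items (a) and (b) of Lemma \ref{lem:derived} are forms of the commutativity and Church--Rosser laws known from products of modal logics \cite{GS}. These laws, like (FORTH) and (BACK), have Sahlqvist form. One could therefore abbreviate part of the original proof by citing Sahlqvist's canonicity theorem \cite{BRV}. That would move the construction of witnesses into the cited theorem, and it would still leave the two domains to be organised. Our proof has no such construction.

There is also a precedent in public announcement logic. An announcement likewise moves a state to its own copy in another model, when a precondition holds. Wang and Cao \cite{WC} axiomatise that logic by invariance and commutation principles, and prove completeness through a canonical model in which announcements are labels of ordinary modalities. Here $\bi\top$ plays the part of the precondition, and no canonical relation is introduced for the move.

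\section{Conclusion}\label{sec:conclusion}

\paragraph{Recap.} Strong completeness of $\LB$ follows from the usual canonical model for $\square$, three short derivations, and one induction besides the truth lemma. The resulting bi-model consists of two copies of one Kripke model and a partial identity, and it also leads to the PSPACE bound.

\paragraph{Discussion.} The proof is short because Lemma \ref{lem:right} uses the axioms jointly. It needs (HARM) for every atom and both (FORTH) and (BACK). It therefore does not cover simulations, refinements, or bisimulations for a restricted set of atoms, where linked states may disagree on basic modal formulas. We have not treated the $n$-bisimulations of \cite[Section 6]{BSY}. Unlike the original proof, ours has not been checked by a proof assistant.

\paragraph{Open challenges.} A natural next step is to formalise the argument on top of the syntax and semantics of \cite{AFP}. It would also be interesting to know whether a similar construction, with one distinguished set of states for each level, works for $n$-bisimulations.

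\end{document}
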